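# Distributed Optimization for Overparameterized Problems: Deterministic Protocols Cannot Be Dimension Independent

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $K$ agents share $N$ samples and train a model with $D\gg N$ parameters to loss $\epsilon$. Song, Tsaknakis, Yau, Wai and Hong (2022) gave a lower bound of $\Omega(KN\log(N/\epsilon))$ bits for deterministic protocols. They also gave algorithms that use a shared random matrix and exchange messages of length independent of $D$.

We show that deterministic protocols need far more. Consider linear regression with a data matrix of condition number at most $\kappa$. When $D\ge 2N$ and $N$ exceeds a fixed polynomial in $K$, $\kappa$ and $\log(N/\epsilon)$, every deterministic protocol needs
$$\Omega\big(KD\,\kappa\log(N/\epsilon)\big)$$
bits. This is tight up to a factor $\log(K\kappa)$. For large $D$, a bound of $\Omega(KD)$ holds even with one sample per agent. Neither bound restricts the number of rounds, the local computation or the norm of the output.

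## 1 Introduction

We study the distributed problem
$$\min_{\theta\in\mathbb R^D} f(\theta):=\sum_{k=1}^K f_k(\theta),\qquad f_k(\theta):=\tfrac12\|A_k\theta-y_k\|^2, \tag{1}$$
where agent $k$ holds $A_k\in\mathbb R^{n\times D}$ and $y_k\in[0,1]^n$, and $N=Kn$ is smaller than $D$.

The solutions form a large affine space, and the agents only need to find one of them. Song et al. [2022] exploit this by searching in a random subspace of dimension $O(N)$. Their lower bound (Theorem 3.2 there) also scales with $N$, but it concerns deterministic protocols. This leaves a question.

> **(Q)** Does overparameterization by itself reduce communication, or does the saving depend on randomness?

**Related works.** Tsitsiklis and Luo [1987] introduced the bit complexity of convex optimization. Korhonen and Alistarh [2021] proved bounds of order $KD$ times a logarithm of the accuracy for strongly convex quadratics, and left the dependence on the condition number open. Vempala et al. [2020] and Ghadiri et al. [2024] obtained nearly tight bounds for general linear systems and regression. The hard instances in these works have at least of order $D$ equations, so they do not answer (Q). Appendix A discusses the techniques on which we build.

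**Contributions.** We strengthen the lower bound of Song et al. by a factor $\kappa D/N$, and we give a nearly matching deterministic protocol. Table 1 summarizes the results in the range stated in the abstract.

| Protocols | Total bits | Reference |
|---|---|---|
| Deterministic | $\Omega(KN\log(N/\epsilon))$ | Song et al., Thm. 3.2 (general overparameterized models) |
| Deterministic | $\Omega(KD\kappa\log(N/\epsilon))$ | **Theorem 3.1** |
| Deterministic | $O(KD\kappa\log(N/\epsilon)\log(K\kappa))$ | Theorem 4.1(a) |
| Shared randomness | $O(KN\kappa\log(N/\epsilon)\log(K\kappa))$ | Theorem 4.1(b), using the compression of Song et al. |

*Table 1: Communication needed to reach loss $\epsilon$.*

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. Let $A\in\mathbb R^{N\times D}$ stack $A_1,\dots,A_K$.

**Definition 1 (Problem class).** The class $\mathcal C_{\rm lin}(\kappa)$ consists of the instances of (1) for which all $N$ singular values of $A$ lie in $[1/\kappa,1]$. Each such instance has minimum value zero.

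**Definition 2 (Protocol).** A deterministic protocol is a binary tree. At each internal node, a specified agent announces one bit, which is a Borel function of its own data. Each leaf carries an output $\hat\theta\in\mathbb R^D$. The protocol is *$\epsilon$-accurate* if $f(\hat\theta)\le\epsilon$ on every instance of the class. Its *cost* is the largest number of bits announced on such an instance.

Each bit is seen by all agents and charged once. Lower bounds in this model therefore also hold when the agents communicate with a server that has no data and outputs $\hat\theta$.

## 3 Communication Complexity Lower Bounds

**Theorem 3.1.** There are absolute constants $c,C>0$ such that the following holds. Let $K\ge2$, $n\ge1$, $\kappa\ge C$ and $0<\epsilon\le cN$. Set
$$T_*:=\min\{\kappa\log(N/\epsilon),\ n^{1/3}\},$$
and suppose that $D\ge\max\{2N,\ CK^4T_*^8\}$. Then every $\epsilon$-accurate deterministic protocol for $\mathcal C_{\rm lin}(\kappa)$ has cost at least
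$$c\,KD\,T_*.$$
This holds even when the labels are fixed in advance and belong to $\{0,1\}$.

The proof is in Appendix B.

**Remark 1.** For $n\ge(\kappa\log(N/\epsilon))^3$ the bound is $\Omega(KD\kappa\log(N/\epsilon))$. For every $n\ge 1$ it is at least $\Omega(KD)$. The reduction of Song et al. gives each agent $N$ labels and reads its answer from the value of the loss. Here each agent has only $N/K$ samples, zero loss is promised, and only $\hat\theta$ is requested.

**Corollary 3.2.** Assume the hypotheses of Theorem 3.1 with $2\epsilon$ in place of $\epsilon$. Suppose a protocol uses $b$ shared random bits, always costs at most $M$, and reaches loss $\epsilon$ with positive probability on every instance. Then
$$2^b\big(M+K\lceil\log_2(2K+2)\rceil\big)\ge cKDT_*.$$

*Proof.* Run the protocol for every seed. For each output, agent $k$ announces $\min\{\lceil Kf_k(\hat\theta)/\epsilon\rceil,\,2K+1\}$. For a successful seed these numbers sum to at most $2K$. Any output for which they do so has loss at most $2\epsilon$. Apply Theorem 3.1. ∎

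Thus, with the other parameters fixed, dimension independent communication requires $\log_2D-O(1)$ random bits.

## 4 Communication Complexity Upper Bounds

**Theorem 4.1.** Let $\kappa\ge2$ and $0<\epsilon\le N/2$. The following hold even in the server model, with both directions charged.

(a) There is an $\epsilon$-accurate deterministic protocol of cost $O(KD\kappa\log(N/\epsilon)\log(K\kappa))$.

(b) With shared randomness, $O(KN\kappa\log(N/\epsilon)\log(K\kappa))$ bits suffice to reach loss $\epsilon$ with probability at least $1-2e^{-9N/2}$.

The proof, in Appendix C, applies rounding to the classical Chebyshev iteration.

**Remark 2.** Some restriction on $n$ is needed in Theorem 3.1. Using $O(ND\log(K\kappa))$ bits, the agents can announce a matrix $\hat A$ with $\|A-\hat A\|\le1/(4\kappa)$. On the $N$-dimensional row space of $\hat A$, the singular values of $A$ are at least $3/(4\kappa)$. Part (a) then finishes at a cost independent of $D$. Hence the exponent $1/3$ cannot be raised above $1$.

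## 5 Conclusion

In the range of Table 1, an accelerated method that sends full $D$-dimensional vectors is optimal among deterministic protocols, up to a factor $\log(K\kappa)$. The saving from overparameterization therefore depends on randomness. We have not determined whether the factor $\log(K\kappa)$ is necessary, or whether $n^{1/3}$ can be replaced by $n$.

## A Additional Related Literature and Comparison

The quantity $\kappa\log(1/\epsilon)$ is the known matrix-vector complexity of linear systems [Nemirovski and Yudin, 1983; Dereziński et al., 2026; Shamir, 2026]. Those results count oracle calls rather than the bits of an arbitrary protocol. Our adaptively chosen chain of directions is modelled on the classical resisting oracle.

Distinguishing equal strings from distant strings takes linearly many bits deterministically [Buhrman et al., 1998]. This phenomenon explains one factor $D$ for two agents. Our task is to charge that cost repeatedly while keeping the final matrix well conditioned.

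For this purpose we adapt the method of thick fibres and density restoration [Raz and McKenzie, 1999; Chattopadhyay et al., 2017; Loff and Mukhopadhyay, 2019]. Here the fibres run in arbitrary directions, and the errors must be small in operator norm. Lemma B.2 obtains this control from the rotation argument of Maurey and Pisier [Pisier, 1986].

## B The Proof of Theorem 3.1

We begin with an outline. The agents form teams of two. Teammates start with the same matrix and different labels, so their equations are inconsistent.

Whenever a team has spent about $D$ bits, an adversary makes the two matrices differ in some more directions. It keeps the equations inconsistent, and the size of the inconsistency shrinks only by a factor $1-O(1/\kappa)$. When the protocol stops, the adversary separates all remaining directions. This gives a well-conditioned instance with the same transcript and a large loss.

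### B.1 Additional Notations

Fix an integer $T\ge1$ and a real $\lambda\in[1,T]$, to be chosen in Step 5 below. Put $d=D-N$ and
$$\rho=1-\frac1{2\lambda},\quad c_0=e^{-40},\quad \eta^2=\frac{c_0^2}{512T},\quad \zeta=\frac{\eta^2}{250},\quad \tau=\zeta^{3/2},\quad \beta=\frac{\zeta^2}4,$$
$$m=1+\Big\lceil\frac{50(T-1)}\beta\Big\rceil,\quad \delta=2^{-m-12},\quad \Lambda=100KT,\quad q_\ell=\frac{(\delta/2)^\ell}{\Lambda},\quad r_\ell=\sqrt{\eta^2+\ell\tau^2}.$$
Then $m\le200T/\zeta^2=O(T^3)$, and hence
$$T\eta^2+m\tau^2\le(c_0/16)^2. \tag{2}$$
We assume $d\ge C'K^4T^8$ for a large absolute constant $C'$. Since $\log(1/q_m)=O(T^6+\log K)$ and $1/\beta=O(T^2)$, this gives
$$q_m\ge e^{-\beta d},\qquad e^{-\zeta d/2}\le \frac{5^{-m}q_m}{200},\qquad \max\big\{(17/c_0)^m,\ 4(13/\eta)^{m^2}\big\}\le e^d. \tag{3}$$
In particular, $e^{-\zeta d}\le\delta/2$ and $\zeta d\ge4$.

**Matrices.** For a subspace $U\subseteq\mathbb R^m$, let $\mathcal M(U)$ be the space of $m\times d$ matrices with columns in $U$. Let $\mathcal B_U$ be its closed unit ball in operator norm. For $\Xi\in\mathcal M(U)$, set
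$$s_U(\Xi)=\min\{\|\Xi^\top u\|:u\in U,\ \|u\|=1\}.$$
Let $\Pi_U$ denote orthogonal projection, and write $\omega_U=\Pi_U\omega$. For a unit vector $u$, write $\omega_u=\omega^\top u\in\mathbb R^d$ and $\omega_{-u}=(I-uu^\top)\omega$. In expressions with $\oplus$ and $\ominus$, a vector stands for its span.

**Densities.** On each of these spaces, $\gamma$ is the Gaussian measure with independent $N(0,1/d)$ coordinates. Densities are taken with respect to $\gamma$, and with respect to counting measure for discrete variables. We write $p(U\mid R)$ for a conditional density *evaluated at the sample*. Conditional densities are defined by integrating a fixed Borel version of the joint density.

We use the following facts.

**(F1)** If $U$ has reference measure $\gamma$, then $\mathbb P[p(U\mid R)\le t]\le t$. If $U$ also includes a label with $L$ possible values, the bound is $Lt$.

**(F2)** We have $\mathbb P[p(U\mid R)\ge t\,p(U\mid R,R')]\le1/t$, because the ratio of the two densities has expectation at most one.

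**(F3)** If $H\subseteq\mathbb R^d$ is Borel and $\gamma(H)\le e^{-\zeta d}$, then its $\tau$-neighbourhood has measure at least $e^{2\beta d}\gamma(H)$.

Indeed, write $\gamma(H)=\Phi(-a)$, where $\Phi$ is the normal distribution function. By Gaussian isoperimetry [Borell, 1975], the neighbourhood has measure at least $\Phi(-a+\tau\sqrt d)$. Since $\Phi(-s)\ge e^{-s^2}$ for $s\ge2$, we have $a\ge\sqrt{\zeta d}$. Since $(\log\Phi)'(-s)\ge s$, the logarithm of the measure grows by at least $\tau\sqrt d\,(a-\tau\sqrt d)\ge\tau\sqrt\zeta\,d/2=2\beta d$.

**(F4)** For fixed $P\in\mathcal M(U)$,
$$\gamma\{Q\in\mathcal M(U):\|P-Q\|\le8,\ s_U(P-Q)<c_0\}\le e^{-37d}.$$

Indeed, take a $(c_0/8)$-net of the unit sphere of $U$ with at most $(17/c_0)^m\le e^d$ points. For each such $Q$, some net point $u$ satisfies $\|Q_u-P_u\|\le2c_0$. By comparison with Lebesgue measure, a ball of radius $2c_0$ in $\mathbb R^d$ has $\gamma$-measure at most $(2c_0\sqrt e)^d\le e^{-38d}$.

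**(F5)** [Rudelson and Vershynin, 2010] For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$.

### B.2 Useful Lemmas

The next definition describes the randomness that two teammates still have in common.

**Definition 3 (Regular source).** Let $v\in\mathbb R^m$ be a unit vector and let $V\perp v$ be a subspace. An *$F$-regular source on $(v,V)$* consists of a random matrix $\omega\in\mathcal M(v\oplus V)$ with a density, and a Borel set $\Omega$ with $\mathbb P[\omega\in\Omega]\ge1/2$. At every point of $\Omega$ we require:

- **(R1)** $\|\omega_v\|\le2$ and $\|\omega_V\|\le2$.
- **(R2)** $p(\omega)\le e^{Fd}$ and $p(\omega_v\mid\omega_V)\le e^{20d}$.
- **(R3)** If $V\ne\{0\}$, the unit vectors $u\in V$ with $p(\omega_u\mid\omega_{-u})>e^{4\zeta d}$ have uniform measure at most $2^{-m-3}$.

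Fix such a source throughout this subsection. We first pass from most directions to every direction.

**Lemma B.1.** For every unit $z\in V$,
$$\mathbb P\big[\omega\in\Omega,\ p(\omega_z\mid\omega_{-z})>e^{10\zeta d}\big]\le4e^{-\zeta d}.$$

*Proof.* If $\dim V=1$, the event is empty by (R3). Otherwise, call $u$ *light* at $\omega$ if $p(\omega_u\mid\omega_{-u})\le e^{4\zeta d}$.

Fix orthonormal $u,u'\in V$ whose span contains $z$. Complete $z$ to an orthonormal basis $z,z'$ of this plane. Let $R$ be the component of $\omega$ orthogonal to the plane. Rotation invariance of $\gamma$ gives
$$p(\omega_z\mid\omega_{-z})=\frac{p(\omega_u\mid\omega_{-u})\,p(\omega_{u'}\mid R)}{p(\omega_{z'}\mid R)}.$$
By (F1) and (F2), except with probability $2e^{-\zeta d}$ this is at most $e^{2\zeta d}p(\omega_u\mid\omega_{-u})\,p(\omega_{u'}\mid\omega_{-u'})$. Hence
$$\mathbb P\big[p(\omega_z\mid\omega_{-z})>e^{10\zeta d},\ u\text{ and }u'\text{ light}\big]\le2e^{-\zeta d}. \tag{4}$$

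Now take $\alpha$ uniform in $[\pi/6,\pi/3]$ and $w$ uniform on the unit sphere of $V\ominus z$. Set
$$u=z\cos\alpha+w\sin\alpha,\qquad u'=z\sin\alpha-w\cos\alpha.$$
Under the uniform measure on the sphere of $V$, the angle to $z$ has density at least $2^{2-\dim V}/\pi$ on this interval. So the laws of $u$ and $u'$ have density at most $2^{m+1}$ relative to the uniform measure. By (R3), at each $\omega\in\Omega$ both vectors are light with probability at least $1/2$. Averaging (4) proves the lemma. ∎

The next lemma compares any block of rows with independent Gaussian rows. The error in operator norm does not grow with the size of the block.

**Lemma B.2.** Let $W\subseteq V$ be a subspace, and let $Z\sim\gamma$ on $\mathcal M(W)$ be independent of $\omega$. For every compact $\mathcal K\subseteq\Omega$,
$$\mathbb P[\omega\in\mathcal K]\le\mathbb P\big[\omega\in\Omega,\ \omega-\omega_W+Z\in\mathcal K+\eta\mathcal B_W\big]+e^{-\zeta d/2}.$$

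*Proof.* We may assume $W\ne\{0\}$. For $H\in\mathcal M(W)$, let $\varphi(H)$ be the operator-norm distance from $H$ to the section
$$\{H'\in\mathcal M(W):\omega-\omega_W+H'\in\mathcal K\}.$$
Put $\varphi=0$ if this section is empty. It suffices to show that
$$\mathbb P[\omega\in\Omega,\ \varphi(Z)-\varphi(\omega_W)>\eta]\le e^{-\zeta d/2}. \tag{5}$$

Let $H_\alpha=\omega_W\cos\alpha+Z\sin\alpha$, with derivative $\dot H_\alpha$ in $\alpha$. The function $\varphi$ is Lipschitz, and $H_\alpha$ has a conditional density given $\omega$ for $0<\alpha\le\pi/2$. By the theorems of Rademacher and Fubini, almost surely
$$\varphi(Z)-\varphi(\omega_W)=\int_0^{\pi/2}\langle\nabla\varphi(H_\alpha),\dot H_\alpha\rangle\,d\alpha.$$

Let $\mathcal N$ be a $1/2$-net of the unit sphere of $W$ with $|\mathcal N|\le5^m$. Then $\|H\|\le2\max_{z\in\mathcal N}\|H_z\|$ on $\mathcal M(W)$. The gradient has nuclear norm at most one, so duality gives
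$$\nabla\varphi(H_\alpha)=\sum_{z\in\mathcal N}a_z\,zw_z^\top,\qquad a_z\ge0,\quad\sum_za_z\le2,\quad\|w_z\|=1.$$
Choose the $w_z$ as Borel functions of $(\omega-\omega_W,H_\alpha)$, with a fixed value where the gradient does not exist. Set
$$\Delta_\alpha=\max\Big\{0,\ \max_{z\in\mathcal N}\langle w_z,(\dot H_\alpha)_z\rangle\Big\}.$$
Then $\varphi(Z)-\varphi(\omega_W)$ is at most $\pi$ times the average of $\Delta_\alpha$ over $[0,\pi/2]$.

Let $\mathcal L$ be the event that $p(\omega_z\mid\omega_{-z})\le e^{10\zeta d}$ for all $z\in\mathcal N$. Fix $z$ and $\alpha$, and condition on $\omega_{-z}$ and $Z_{-z}$. The vector $w_z$ is now a function of $(H_\alpha)_z$. If $\omega_z$ had law $\gamma$, then $(\dot H_\alpha)_z$ would have law $\gamma$ and be independent of $(H_\alpha)_z$. A change of measure therefore gives
$$\mathbb E\big[1_{\mathcal L}\,e^{sd\langle w_z,(\dot H_\alpha)_z\rangle}\big]\le e^{10\zeta d+s^2d/2}.$$
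Sum over $z$, apply Jensen's inequality in $\alpha$, and apply Markov's inequality with $s=\eta/\pi$. We obtain
$$\mathbb P[\mathcal L,\ \varphi(Z)-\varphi(\omega_W)>\eta]\le2\cdot5^m e^{10\zeta d-\eta^2d/(2\pi^2)}\le2\cdot5^me^{-\zeta d}.$$
By Lemma B.1, $\mathbb P[\omega\in\Omega,\ \mathcal L^c]\le4\cdot5^me^{-\zeta d}$. Now (5) follows from (3). ∎

A *family of cells* is a collection of at most $e^{2d}$ disjoint compact sets $S_i\subseteq\Omega$ of total probability at least $1/\Lambda$. Write $i(\omega)$ for the index of the cell containing $\omega$.

For $W\subseteq V$, a *base point* is a pair $b=(i,H)$ with $H\in\mathcal M(V\ominus W)$. Its *fibre* is
$$\mathcal F_{W,r}(b)=\{P\in\mathcal M(v\oplus W):P+H\in S_i+r\mathcal B_W\}.$$

**Lemma B.3.** For any family of cells, any $W\subseteq V$ and any $r\ge\eta$,
$$\mathbb P\Big[\omega\in\bigcup_iS_i,\ \ \gamma\big(\mathcal F_{W,r}(i(\omega),\omega_{V\ominus W})\big)<e^{-24d}\Big]\le2e^{-\zeta d/2}.$$

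*Proof.* Let $\mathcal K$ be a compact subset of this event. The section of $\mathcal K+\eta\mathcal B_W$ over any $H\in\mathcal M(V\ominus W)$ is covered by at most $e^{2d}$ fibres of measure below $e^{-24d}$. It therefore has measure at most $e^{-22d}$.

By (R2) and (F2),
$$\mathbb P[\omega\in\Omega,\ p(\omega_v\mid\omega_{V\ominus W})>e^{21d}]\le e^{-d}.$$
Lemma B.2 now gives
$$\mathbb P[\omega\in\mathcal K]\le e^{-d}+e^{21d}e^{-22d}+e^{-\zeta d/2}\le2e^{-\zeta d/2}.$$
Take the supremum over $\mathcal K$. ∎

We next remove the directions about which the cells reveal too much.

**Lemma B.4.** Suppose $\beta\dim V\ge F+4$, and fix a family of cells. There are a proper subspace $W\subset V$ and a random pair $(i,\hat\omega)$ with a density such that the following hold. Here $\ell=\dim W$, $V'=V\ominus W$ and $P=\hat\omega_{v\oplus W}$.

(a) $\hat\omega\in S_i+r_\ell\mathcal B_W$ almost surely.

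(b) $p(i,\hat\omega)\le e^{(F-\ell\beta+1)d}$.

(c) For every unit $u\in V'$, $\ \mathbb P[p(\hat\omega_u\mid i,\hat\omega_{-u})>e^{\zeta d}]\le\delta$.

(d) $\mathbb P[p(P\mid i,\hat\omega_{V'})>e^{24d}]\le1/100$.

*Proof.* For a subspace $W$ of dimension $\ell$, let $\mu_W$ be the subprobability density of $(i(\omega),\omega_{V\ominus W})$ on the event $\omega\in\bigcup_iS_i$. Call a base point $b$ *admissible* if
$$\mu_W(b)\le e^{(F-\ell\beta)d}\,\gamma(\mathcal F_{W,r_\ell}(b)).$$
Call $W$ *rich* if its admissible base points have $\mu_W$-mass at least $q_\ell$.

By (R2), the zero subspace is rich. Every rich subspace satisfies $e^{-d}\le q_\ell\le e^{2d}e^{(F-\ell\beta)d}$. Thus $\ell\beta\le F+3$, and the subspace is proper. Choose a rich $W$ of largest dimension.

Define
$$h(b,P)=\frac{\mu_W(b)}{\gamma(\mathcal F_{W,r_\ell}(b))}$$
when $b$ is admissible, $\mu_W(b)>0$ and $P\in\mathcal F_{W,r_\ell}(b)$. Put $h=0$ otherwise. Its integral $q$ is at least $q_\ell$. Let $(i,\hat\omega)$ have density $h/q$.

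Parts (a) and (b) follow from the definition. Given the base point, $P$ has density $1/\gamma(\mathcal F_{W,r_\ell}(b))$ on its fibre. So Lemma B.3 and (3) bound the probability in (d) by $2e^{-\zeta d/2}/q\le1/100$.

Suppose (c) fails for some $u$. Let $\mathcal H$ be the corresponding event, intersected with $\{h>0\}$, so that $\int_{\mathcal H}h>\delta q\ge2q_{\ell+1}$. We show that $W^+=W\oplus u$ is rich.

For a base point $b^+$ of $W^+$, let $\nu(b^+)$ be the integral of $h1_{\mathcal H}$ over the section above $b^+$. Then $\nu\le\mu_{W^+}$ and $\int\nu\ge2q_{\ell+1}$. It follows that the base points with
$$\nu(b^+)\ge q_{\ell+1}\,\mu_{W^+}(b^+) \tag{6}$$
have $\mu_{W^+}$-mass at least $q_{\ell+1}$.

Since $h\le e^{(F-\ell\beta)d}$, the section of $\mathcal H$ above $b^+$ has measure at least $\nu(b^+)e^{-(F-\ell\beta)d}$. For fixed $(i,\hat\omega_{-u})$, the values of $\hat\omega_u$ in $\mathcal H$ have measure at most $e^{-\zeta d}$, by Markov's inequality. So, by (F3), adding all matrices $uw^\top$ with $\|w\|\le\tau$ enlarges the measure of the section by a factor at least $e^{2\beta d}$.

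The enlarged section lies in $\mathcal F_{W^+,r_{\ell+1}}(b^+)$, because $\|E+uw^\top\|^2\le r_\ell^2+\tau^2$ for $E\in r_\ell\mathcal B_W$. Under (6), we therefore have
$$\gamma(\mathcal F_{W^+,r_{\ell+1}}(b^+))\ge e^{2\beta d}q_{\ell+1}e^{-(F-\ell\beta)d}\mu_{W^+}(b^+)\ge e^{-(F-(\ell+1)\beta)d}\mu_{W^+}(b^+),$$
where the last step uses (3). So $W^+$ is rich, contradicting the choice of $W$. ∎

The adversary has two operations.

**Definition 4 (Closing and splitting).** Let $S\subseteq\Omega$.

The set $S$ *can be closed* if there are $\omega,\tilde\omega\in S$ and $\Xi\in\mathcal M(v\oplus V)$ with
$$s_{v\oplus V}(\Xi)\ge c_0,\qquad\omega-\tilde\omega\in\Xi+2\eta\mathcal B_V. \tag{7}$$

The set $S$ *can be split* if there are

- a decomposition $V=W\oplus v'\oplus V''$ into orthogonal parts, with $v'$ a unit vector and $\ell=\dim W$;
- matrices $P,Q\in\mathcal M(v\oplus W)$ such that $\Xi=P-Q$ satisfies $s_{v\oplus W}(\Xi)\ge c_0$;
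- an $(F-\ell\beta+37)$-regular source on $(v',V'')$, with set $\Omega'$;
- Borel maps $a_1,a_2:\Omega'\to S$ such that
$$a_1(\omega')\in P+\omega'+r_\ell\mathcal B_W,\qquad a_2(\omega')\in Q+\omega'-\rho\,v'v^\top\Xi+r_\ell\mathcal B_W. \tag{8}$$

Both properties pass to supersets of $S$.

**Lemma B.5.** Every family of cells contains a cell that can be closed. If $\beta\dim V\ge F+4$, it also contains a cell that can be split.

*Proof.* Apply Lemma B.3 with $W=V$ and $r=\eta$. Since $2e^{-\zeta d/2}<1/\Lambda$, some cell has $\gamma(S_i+\eta\mathcal B_V)\ge e^{-24d}$. All points of this enlarged cell have norm at most $4$. By (F4), two of them have a difference $\Xi$ with $s_{v\oplus V}(\Xi)\ge c_0$. This gives (7).

For the split, take $W,i,\hat\omega,P$ from Lemma B.4. Choose any unit $v'\in V'$, and put
$$V''=V'\ominus v',\qquad g=\hat\omega_{v'},\qquad G=\hat\omega_{V''},\qquad x=g-\rho P_v,\qquad\mathsf C=(i,x,G).$$
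Let $Q$ be a conditionally independent copy of $P$ given $\mathsf C$, and set $\omega'=v'g^\top+G$. By Lemma B.4(a), applied to both copies, almost surely
$$P+\omega'\in S_i+r_\ell\mathcal B_W,\qquad Q+\omega'-\rho\,v'v^\top(P-Q)\in S_i+r_\ell\mathcal B_W. \tag{9}$$

We have $\|g\|,\|G\|\le2$ and $\|x\|,\|P\|,\|Q\|\le4$. Given $P$, the vectors $g$ and $x$ differ by a translation. Passing from $g$ to $x$ multiplies a density by at most $e^{d\|x\|^2/2}\le e^{8d}$. Passing back multiplies it by at most $e^{2d}$.

The new source will be the law of $\omega'$ given $(i,P,Q)$. Property (R1) holds already. We verify the remaining requirements in three parts.

*(i) Separation of $P$ and $Q$.* We have
$$p(P\mid\mathsf C)\le e^{8d}\,\frac{p(P\mid i,g,G)\,p(g\mid i,G)}{p(x\mid i,G)}.$$
By Lemma B.4(d), the first factor in the numerator is at most $e^{24d}$ except with probability $1/100$. By Lemma B.4(c) and (F2), the second is at most $e^{2\zeta d}$ except with probability $\delta+e^{-\zeta d}$. By (F1), the denominator is at least $e^{-\zeta d}$ except with probability $e^{-\zeta d}$.

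Since $(\mathsf C,Q)$ has the same law as $(\mathsf C,P)$,
$$p(Q\mid\mathsf C)\le e^{33d} \tag{10}$$
except with probability $1/100+2\delta$. By (F4), the probability that (10) holds and $s_{v\oplus W}(P-Q)<c_0$ is at most $e^{-4d}$.

*(ii) The joint density.* By (F1), $p(i,P,Q)\ge e^{-3d}$ except with probability $e^{-d}$. When this and (10) hold, Lemma B.4(b) gives
$$p(\omega'\mid i,P,Q)=\frac{p(i,\hat\omega)\,p(Q\mid\mathsf C)}{p(i,P,Q)}\le e^{(F-\ell\beta+37)d}.$$
This is the first half of (R2).

*(iii) Single rows.* Write $\mathsf C=(U,R)$, where $U$ is either $x$ or $G_u$ for a unit $u\in V''$, and $R$ consists of the remaining coordinates. Conditional independence gives
$$p(U\mid R,P,Q)=p(U\mid R,P)\,p(U\mid R,Q)\cdot\frac1{p(U\mid R)}\cdot\frac{p(Q\mid R)}{p(Q\mid R,P)}.$$
By (F1) and (F2), the last two factors have product at most $e^{2\zeta d}$, except with probability $2e^{-\zeta d}\le\delta$.

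For $U=x$, Lemma B.4(c) bounds each of the first two factors by $e^{(8+\zeta)d}$, each except with probability $\delta$. Changing back to $g$ gives
$$p(g\mid G,i,P,Q)\le e^{(18+4\zeta)d}\le e^{20d}$$
except with probability $3\delta$. This is the second half of (R2).

For $U=G_u$, the same argument gives
$$p(\omega'_u\mid\omega'_{-u},i,P,Q)\le e^{4\zeta d}$$
except with probability $3\delta$. Average over $u$ and apply Markov's inequality. The condition in (R3) then fails with probability at most $3\delta\,2^{m+3}<1/100$.

The exceptional probabilities in (i)–(iii) sum to less than $1/10$. So we can fix a value of $(i,P,Q)$ for which all these conclusions, and (9), hold with conditional probability at least $1/2$. Let $\Omega'$ be the set on which they hold. Since $S_i$ is compact, taking lexicographically least witnesses in (9) gives Borel maps satisfying (8). ∎

### B.3 Proof of the Theorem

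**Step 1: The instances.** Assume $m\le n$. Form $J=\lfloor K/2\rfloor$ teams of two agents. Fix a unit vector $v_1\in\mathbb R^m$, and let
$$\Gamma=I+(\lambda^{-1/2}-1)v_1v_1^\top.$$
A team is described by two matrices $X,Y\in\mathbb R^{m\times d}$ of norm at most $2$. Its agents hold, respectively,
$$\tfrac14[\,\Gamma X\ \ I_m\,]\ \text{ with labels }\sqrt n\,v_1,\qquad\qquad \tfrac14[\,\Gamma Y\ \ I_m\,]\ \text{ with labels }0. \tag{11}$$
The first $d$ columns are shared by all teams. The identity block occupies $m$ columns reserved for this team.

Every other row, including the rows of an unpaired agent, is $1/4$ times a coordinate vector used by no other row, and has label zero. At most $d+N=D$ columns are used. Finally, apply a fixed orthogonal transformation to the $n$ equations of each first agent, so that its labels all equal $1$. This changes neither the losses nor the singular values, so we calculate with (11).

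**Step 2: The adversary.** We answer the questions of the protocol by a random process, and show that it succeeds with positive probability.

A team is either *open* or *closed*. A closed team has fixed matrices and answers according to them. An open team is in some phase $t\in\{1,\dots,T\}$ and has:

- an $F_t$-regular source on $(v_t,V_t)$, with set $\Omega_t$;
- Borel maps $X_t,Y_t:\Omega_t\to\mathbb R^{m\times d}$;
- a current set $S\subseteq\Omega_t$, which equals $\Omega_t$ at the start of the phase.

In phase 1, take $V_1=v_1^\perp$, $\omega\sim\gamma$, $\Omega_1=\{\|\omega\|\le2\}$ and $X_1(\omega)=Y_1(\omega)=\omega$. By (F5), this source is $0$-regular.

To *refine* $S$ by a finite partition means to replace it by one of the parts, drawn with its conditional probability under the source. When an agent of an open team is asked for a bit, that bit is a function of $X_t(\omega)$ or of $Y_t(\omega)$. We refine $S$ by this function and announce the resulting value.

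A team is *updated* when it has sent $d$ bits in its current phase. The update is a split if $t<T$, and a closing if $t=T$. We stop when the protocol halts or has used $\lfloor JTd/2\rfloor$ bits. Each team that is still open then receives a final update, which is a closing.

To control the interaction between teams, put
$$\sigma=\frac{c_0}{40\lambda},\qquad\chi=\frac{\sigma^2}{2K}.$$
Draw a point independently for each open team from its source conditioned on $S$. Together with the closed teams, this assigns a matrix $X^{(k)}$ to every agent in a team. Let $\Psi$ be the expected number of unordered pairs $\{k,l\}$ from different teams with $\|X^{(k)}X^{(l)\top}\|>\chi$.

For a given open team, the terms of $\Psi$ involving its agents can be written as $\mathbb E[\psi_1(X_t(\omega))+\psi_2(Y_t(\omega))\mid S]$, with $\psi_1,\psi_2\ge0$.

An update first refines $S$ by the following three partitions simultaneously.

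1. Let $\Xi_1,\dots,\Xi_{t-1}$ be the matrices from the team's earlier splits, and let $L_t\subseteq\mathbb R^d$ be the span of their rows. Partition $S$ so that $\|(\omega-\tilde\omega)\Pi_{L_t}\|\le\eta$ within each part. Since $\dim L_t\le m$ and $\|\omega\|\le3$, at most $(13/\eta)^{m^2}$ parts are needed.
2. Record whether $\psi_1(X_t(\omega))+\psi_2(Y_t(\omega))\le\Lambda\Psi$. If not, the process *fails*.
3. In a final update after the protocol has output $\hat\theta$, record whether the first agent has loss at least $n\rho^{2T}/24$ at $\hat\theta$.

The update then splits or closes $S$, and the process also fails if this is impossible. After a split, the team takes the new source and sets $X_{t+1}=X_t\circ a_1$ and $Y_{t+1}=Y_t\circ a_2$. After a closing, it takes the fixed matrices $X_t(\omega)$ and $Y_t(\tilde\omega)$, with $\omega,\tilde\omega$ as in (7). We fix one choice of these objects for each history, so there are finitely many histories.

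Every matrix available to an agent after an update was available to it before. Hence all matrices have norm at most $2$, and the final data produce exactly the announced transcript.

**Step 3: The process succeeds with positive probability.** Initially, $\beta\dim V_1-F_1\ge50(T-1)$. A split lowers this quantity by $37+\beta\le38$. So the hypothesis of Lemma B.5 for splitting holds in every phase $t<T$.

Use independent random seeds for the different teams and phases. Consider one team and one phase, and fix all the other seeds. Each partition used in that phase is then determined by the team's earlier outcomes in the phase. Thus the possible sets $S$ at its update are disjoint, and each is reached with probability
$$\mathbb P[S]/\mathbb P[\Omega_t]\le2\,\mathbb P[S].$$
By (3), their number is at most $2^d\cdot4(13/\eta)^{m^2}\le e^{2d}$.

The sets at which a split is required but impossible have total source probability at most $1/\Lambda$. Otherwise, suitable compact subsets of them would form a family of cells contradicting Lemma B.5. The same holds for closings. By Markov's inequality, the test in item 2 fails with probability at most $1/\Lambda$. Summing over teams and phases, the process fails with probability at most $5KT/\Lambda=1/20$.

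Set $\Psi=0$ upon failure. Answering a bit preserves the conditional expectation of $\Psi$. After a successful update, each new matrix of the first agent has $\psi_1\le\Lambda\Psi$, and each new matrix of the second has $\psi_2\le\Lambda\Psi$. So an update multiplies $\Psi$ by at most $1+2\Lambda\le3\Lambda$. There are at most $KT$ updates, and therefore
$$\mathbb E\,\Psi_{\rm final}\le(3\Lambda)^{KT}\Psi_{\rm initial}.$$

Let $X,X'\sim\gamma$ be independent, and let $u,u'$ be unit vectors. Given $X$ with $\|X\|\le2$, the variable $u^\top XX'^\top u'$ is centered Gaussian with variance at most $4/d$. Take a union bound over two $1/4$-nets, and account for conditioning both matrices on $\Omega_1$. This gives
$$\Psi_{\rm initial}\le2K^2\,9^{2m}e^{-\chi^2d/32}.$$
Since $\chi^{-2}=O(K^2T^4)$ and $d\ge C'K^4T^8$, we obtain $\mathbb E\,\Psi_{\rm final}\le1/10$.

When all teams are closed, $\Psi$ is an integer. Hence there is a run without failure in which
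$$\|X^{(k)}X^{(l)\top}\|\le\chi\quad\text{for all agents }k,l\text{ in different teams}. \tag{12}$$
Fix such a run.

**Step 4: The final instance is well conditioned.** Consider one team, and let $W_s$ and $\hat r_s$ be the subspace and the radius in its $s$-th split. Induction using (8) shows that, for all $\omega,\tilde\omega\in\Omega_t$,
$$X_t(\omega)-Y_t(\tilde\omega)=\omega-\tilde\omega+\sum_{s<t}\big(\Xi_s+E_s+\rho\,v_{s+1}v_s^\top\Xi_s\big), \tag{13}$$
where $E_s\in2\hat r_s\mathcal B_{W_s}$ may depend on $\omega$ and $\tilde\omega$.

Suppose the team is closed in phase $t$. Put $W_t=V_t$ and $\hat r_t=\eta$, and write $\omega-\tilde\omega=\Xi_t+E_t$ as in (7). The spaces $v_s\oplus W_s$, for $s\le t$, form an orthogonal decomposition of $\mathbb R^m$. The final matrices satisfy
$$X-Y=(I+\rho\mathsf S)\,\Xi^*,\qquad\Xi^*=\sum_{s\le t}(\Xi_s+E_s),\qquad\mathsf S=\sum_{s<t}v_{s+1}v_s^\top.$$
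By (2), $\sum_s\hat r_s^2\le(c_0/16)^2$.

By (7) or (8), the final set of phase $s$ contains two points whose difference, projected onto $v_s\oplus W_s$, is within $2\hat r_s$ of $\Xi_s$. Item 1 of the update therefore gives $\|\Xi_s\Pi_{L_s}\|\le\eta+2\hat r_s\le3\hat r_s$. Write
$$\Xi^*=\sum_s\Xi_s(I-\Pi_{L_s})+\sum_s(\Xi_s\Pi_{L_s}+E_s).$$

The terms of the first sum have orthogonal column spaces and orthogonal row spaces. Its least singular value is thus at least $c_0-3c_0/16$. The terms of the second sum have orthogonal column spaces and norms at most $5\hat r_s$. Its norm is thus at most $5c_0/16$. Hence $s_{\min}(\Xi^*)\ge c_0/2$.

Next,
$$\|(I+\rho\mathsf S)^{-1}\Gamma^{-1}\|\le\|(I+\rho\mathsf S)^{-1}\|+\sqrt\lambda\,\|(I+\rho\mathsf S)^{-1}v_1\|\le\frac1{1-\rho}+\sqrt{\frac\lambda{1-\rho^2}}\le4\lambda.$$
It follows that $s_{\min}(\Gamma(X-Y))\ge c_0/(8\lambda)=5\sigma$.

Let
$$M=\begin{pmatrix}\Gamma X&I\\ \Gamma Y&I\end{pmatrix},$$
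and suppose that $\|M^\top(a,b)\|\le1$. Then $\|a+b\|\le1$ and $\|(X-Y)^\top\Gamma a\|\le1+2\|a+b\|\le3$. Thus $\|a\|\le3/(5\sigma)$ and $\|b\|\le4/(5\sigma)$, which proves $s_{\min}(M)\ge\sigma$. Also $\|M\|^2\le10$.

By (12), the part of the Gram matrix of $4A$ that links different teams has norm at most $K\chi=\sigma^2/2$. All eigenvalues of this Gram matrix therefore lie in $[\sigma^2/2,11]$. The final instance belongs to $\mathcal C_{\rm lin}(\kappa)$ provided that
$$\kappa\ge\kappa_0\lambda,\qquad\kappa_0:=240/c_0. \tag{14}$$

**Step 5: The loss is large.** Suppose that the protocol halted in the chosen run, with output $\hat\theta$. A team that was closed earlier has sent at least $Td$ bits. So at least $J/2\ge K/6$ teams were still open.

Consider one of them, in phase $t$, and set
$$z=\sum_{s\le t}(-\rho)^{t-s}v_s,\qquad w=\Gamma^{-1}z.$$
The vector $z$ is orthogonal to $W_s$ and to $v_s+\rho v_{s+1}$ for every $s<t$. By (13),
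$$w^\top\Gamma\big(X_t(\omega)-Y_t(\omega)\big)=0\qquad\text{for all }\omega\in\Omega_t.$$
Moreover, $|\langle w,v_1\rangle|=\sqrt\lambda\,\rho^{t-1}$ and $\|w\|^2\le\lambda+(1-\rho^2)^{-1}\le3\lambda$.

Let $\mathrm{res}_1$ and $\mathrm{res}_2$ be the residuals at $\hat\theta$ of the two systems in (11), with matrices $X_t(\omega)$ and $Y_t(\omega)$. The identity blocks cancel in their difference, so
$$\|\mathrm{res}_1-\mathrm{res}_2\|^2\ge\frac{n\langle w,v_1\rangle^2}{\|w\|^2}\ge\frac{n\rho^{2T}}3.$$
For every $\omega$, one of the two agents therefore has loss at least $n\rho^{2T}/24$. By item 3 of the final update, the same agent has this property throughout the set that is closed. That agent still has this loss in the final instance. Since $\rho\ge e^{-1/\lambda}$,
$$f(\hat\theta)\ge\frac K6\cdot\frac{n\rho^{2T}}{24}\ge\frac N{144}\,e^{-2T/\lambda}. \tag{15}$$

It remains to choose the parameters. Take the constants in the theorem so that $\kappa\ge\kappa_0$ and $N/\epsilon>144^2$. For a small absolute constant $c_1>0$, set
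$$T=\Big\lfloor\min\Big\{\frac{\kappa}{4\kappa_0}\log\frac N\epsilon,\ \max\{1,c_1n^{1/3}\}\Big\}\Big\rfloor,\qquad\lambda=\min\{\kappa/\kappa_0,\ T\}.$$
Then $1\le\lambda\le T\le T_*$ and $T=\Omega(T_*)$, and (14) holds. We have $m\le n$, because $m=1$ when $T=1$, and $m=O(T^3)$ in general. The hypothesis on $D$ gives $d\ge D/2\ge C'K^4T^8$.

Finally, $T/\lambda\le\frac14\log(N/\epsilon)$. So (15) gives $f(\hat\theta)\ge\sqrt{N\epsilon}/144>\epsilon$ on an instance of $\mathcal C_{\rm lin}(\kappa)$.

An $\epsilon$-accurate protocol therefore cannot have halted in this run. On the final instance it uses more than $\lfloor JTd/2\rfloor=\Omega(KDT_*)$ bits. ∎

## C The Proof of Theorem 4.1

**Step 1: Halving the residual.** Suppose the agents hold the blocks of a vector $b\in\mathbb R^N$, with a known bound $\|b\|\le R$. Put
$$q=1-1/\kappa,\qquad s_t=(1+q^{2t})/2,\qquad t_*=\lceil3\kappa\rceil,\qquad\Delta=R/(10t_*^2).$$
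With $r_t=A\theta_t-s_tb$, run the iteration
$$\theta_0=0,\qquad\theta_1=\tfrac12A^\top b+\xi_1,\qquad\theta_{t+1}=(1+q^2)\theta_t-q^2\theta_{t-1}-A^\top r_t+\xi_{t+1},$$
where the rounding errors satisfy $\|\xi_t\|\le\Delta$.

The matrix $Z=((1+q^2)I-AA^\top)/(2q)$ has spectrum in $[0,1]$. We have
$$r_0=-b,\qquad r_1=-qZb+A\xi_1,\qquad r_{t+1}=2qZr_t-q^2r_{t-1}+A\xi_{t+1}.$$
In terms of the Chebyshev polynomials $\mathsf T_j$ and $\mathsf U_j$,
$$r_t=-q^t\mathsf T_t(Z)b+\sum_{j=1}^tq^{t-j}\mathsf U_{t-j}(Z)A\xi_j.$$
Since $|\mathsf T_j|\le1$ and $|\mathsf U_j|\le j+1$ on $[-1,1]$, we get $\|r_t\|\le q^tR+R/10$ for $t\le t_*$. As $s_{t_*}\ge1/2$, the vector $\theta_{t_*}/s_{t_*}$ has residual at most $2(e^{-3}+1/10)R\le R/2$.

**Step 2: Counting the bits.** Agent $k$ sends $A_k^\top(r_t)_k$, which has norm at most $2R$, rounded to accuracy $\Delta/(2K)$. The server forms the next iterate, rounds it to accuracy $\Delta/2$, and sends it to all agents.

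Since $\|\theta_{t+1}-\theta_t\|\le\|\theta_t-\theta_{t-1}\|+2R$, the iterates have norm $O(\kappa^2R)$. Rounding to fixed Euclidean nets therefore uses $O(D\log(K\kappa))$ bits per message.

Start with $b=y$, the stacked labels, and $R=\sqrt N$. Repeat Step 1 on the remaining residual $O(\log(N/\epsilon))$ times, halving $R$ each time, and add the resulting vectors. This proves (a).

**Step 3: Random compression.** Following Song et al. [2022], let $B$ be a shared $D\times64N$ standard Gaussian matrix divided by $16\sqrt N$. Apply (F5) to its projection onto the row space of $A$, with $t=3\sqrt N$. With probability at least $1-2e^{-9N/2}$, the singular values of $AB$ lie in $[1/(4\kappa),1]$. Run (a) on the data $(A_kB,y_k)$ and multiply its output by $B$. This proves (b). ∎
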